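# Exact convergence conditions for AdamSPSA and AdamRSGF in noisy black-box optimization

Claude

*Autonomous unpublished manuscript*

**Closed-loop tuning of quantum devices needs optimizers that use only noisy values of a loss. AdamSPSA and AdamRSGF feed randomized finite differences into the Adam update. However, their learning rate is correlated with the noise, which in first-order Adam is known to shift the limit. Here, we determine when the two algorithms converge with a fixed second-moment coefficient. Let the learning rate decay as $t^{-\alpha}$ and the perturbation size as $t^{-\zeta}$. Take a smooth convex loss with a unique minimizer, and i.i.d. continuous additive noise with a finite moment of some positive order. Both algorithms then converge almost surely from every starting point if and only if $\zeta<\alpha\le1-\zeta$. The momentum may be constant, the iterates are not assumed bounded, and the noise need not have a mean. We also treat arbitrary noise sequences and non-convex losses, and obtain rate exponents arbitrarily close to the minimax value. Finally, we prove convergence under two-outcome shot noise and show that it can fail with three outcomes.**

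Gate calibration and variational quantum algorithms minimize a loss that can be measured but not differentiated analytically. Simultaneous perturbation stochastic approximation (SPSA) [1] and the randomized stochastic gradient free (RSGF) method [2] estimate its gradient from two measurements. Leng, Mundada, Ghadimi and Houck [3] combined these estimators with Adam [4] and used the resulting algorithms to tune a transmon qubit. Their theorem asserts convergence for convex losses when $\zeta+\frac12<\alpha\le1-\zeta$. It assumes bounded gradients, function values and noise, a cutoff on Gaussian perturbations, and a momentum coefficient that decays sufficiently fast.

With a fixed second-moment coefficient, the denominator of Adam never averages out. First-order Adam can therefore miss the minimizer of a convex loss [5, 6], and general guarantees under persistent noise reach only a neighbourhood of the critical points [7, 8]. For quadratics with two-point data, exact convergence holds precisely when the data are symmetric [7]. Zeroth-order analyses avoid the difficulty by taking a running maximum in the denominator [9] or by moving the coefficient toward one as the target error decreases [10]. A recent analysis with a fixed coefficient retains an error floor [11].

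Robustness to unusual noise has been studied for other update rules. Randomized perturbations remove arbitrary bounded disturbances in non-adaptive SPSA [12]. Memoryless nonlinearities [13] and median clipping [14] handle heavy-tailed noise with a symmetric density. We know of no earlier result giving necessary and sufficient gain conditions for zeroth-order Adam.

In this paper, we prove such conditions for AdamSPSA and AdamRSGF without changing the algorithms. The resulting region of exponents has four times the area of the region in [3]. We remove the boundedness assumptions, the cutoff and the decay of the momentum. We also show that bounded, zero-mean noise alone does not suffice, so the statement in [3] needs a hypothesis on how the noise depends on the query point.

## Results

**Gradient estimation and parameter update.** Let $f:\mathbb R^p\to\mathbb R$, $a_t=a_0t^{-\alpha}$ and $c_t=c_0t^{-\zeta}$, where $a_0,c_0,\alpha,\zeta>0$. The perturbations $u_t\in\mathbb R^p$ are independent, with independent coordinates.

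- In AdamSPSA the coordinates are Rademacher. The measurements $Y_t^\pm$ are taken at $\theta_t\pm c_tu_t$, and $Z_t=(Y_t^+-Y_t^-)/2$.
- In AdamRSGF the coordinates are standard Gaussian. We measure $Y_t^+$ at $\theta_t+c_tu_t$ and $Y_t^-$ at $\theta_t$, and $Z_t=Y_t^+-Y_t^-$.

Both start from a fixed $\theta_1$ and $m_0=v_0=0$, and iterate coordinatewise:
$$
\begin{gathered}
\hat g_t=Z_tu_t/c_t,\qquad m_t=\beta_tm_{t-1}+(1-\beta_t)\hat g_t,\qquad v_t=\gamma v_{t-1}+(1-\gamma)\hat g_t^2,\\
\theta_{t+1}=\theta_t-a_tU_t,\qquad U_t=\hat m_t/(\sqrt{\hat v_t}+\delta).
\end{gathered}
$$
Here $\hat m_t$ and $\hat v_t$ are $m_t$ and $v_t$ multiplied by positive deterministic bias corrections that tend to one. We fix any $\delta>0$, any $\gamma\in(0,1)$, and any deterministic $\beta_t\in[0,1]$ with
$$\limsup_{t\to\infty}\beta_t<\sqrt\gamma. \tag{1}$$
This includes the usual constants $\beta_t=0.9$, $\gamma=0.999$, and every schedule with $\beta_t\to0$. The threshold $\sqrt\gamma$ cannot be raised in Theorem 1 (Supplementary Section 4.3).

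**Conditions on the loss.** Let $\mathcal C$ be the set of finite limits of $f(x_k)$ along sequences with $\nabla f(x_k)\to0$. We use two conditions.

**(A1):** $f$ is continuously differentiable and bounded below, and $\|\nabla f(y)-\nabla f(x)\|\le L(1+\|\nabla f(x)\|)\|y-x\|$ whenever $\|y-x\|\le1$.

**(A2):** $f$ is bounded on $\{\|\nabla f\|\le h\}$ for some $h>0$, and $\mathcal C$ has empty interior.

Condition (A1) is a form of the generalized smoothness of [15]. It allows quadratic and even exponential growth. Smooth periodic losses satisfy both conditions, by Sard's theorem.

We say that a run *converges* if $f(\theta_t)$ tends to a point of $\mathcal C$ and $\liminf_t\|\nabla f(\theta_t)\|=0$.

A convex loss with a nonempty bounded set of minimizers grows at least linearly. The inequality $f(x)-f(\theta^*)\le\|\nabla f(x)\|\|x-\theta^*\|$, for a minimizer $\theta^*$, then gives (A2) with $\mathcal C=\{\min f\}$. In that case convergence means that $\theta_t$ approaches the set of minimizers.

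**Arbitrary additive noise.** Let $c_tD_t$ be the value that $Z_t$ would take with exact measurements. The noise is *additive* if
$$Z_t=c_tD_t+\xi_t,$$
where the process $(\xi_t)$ is independent of the process $(u_t)$ and almost surely grows at most polynomially. It may be biased, drifting, correlated or deterministic. Define
$$
N_t=\Big(\sum_{s\le t}\gamma^{t-s}\frac{\xi_s^2}{c_s^2}\Big)^{1/2},\qquad r_t=\frac1{1+N_t},\qquad Q(n,n')=\sum_{t=n}^{n'-1}a_t^2 .
$$
The product $a_tr_t$ acts as the effective learning rate. The following conditions involve only the noise and the gains.

**(A3):** $\sum_ta_tr_t=\infty$.

**(A4):** For some $C,\chi>0$, we have $Q(n,n')\le Cn^{-\chi}\big(1+\sum_{t=n}^{n'-1}a_tr_t\big)$ whenever $n<n'\le2n$.

**Theorem 1.** *Assume (A1), (A2) and additive noise.*

*(a) If (A3) and (A4) hold almost surely, both algorithms converge almost surely from every starting point.*

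*(b) These two conditions hold almost surely if the noise is bounded and $\zeta<\alpha\le1-\zeta$. They also do so if $\sup_t\mathbb E|\xi_t|^\eta<\infty$ for some $\eta>0$ and $\frac12<\alpha\le1-\zeta$.*

*(c) Let $\alpha>\frac12$, let $(\xi_t)$ be a fixed sequence, and let $f$ be convex with a unique minimizer. Then AdamSPSA converges almost surely from every starting point if and only if (A3) holds.*

**The exact convergence region.** Now let the additive noise be i.i.d., with $\mathbb E|\xi_1|^\eta<\infty$ for some $\eta>0$. Put
$$q=\mathbb P(\xi_1=0),\qquad \kappa=\min\{1,\ 2\log q/\log\gamma\},$$
with $\kappa=1$ when $q=0$.

**Theorem 2.** *Assume (A1), (A2) and i.i.d. noise as above. The following hold for both algorithms.*

*(a) If $\kappa\zeta<\alpha\le1-\kappa\zeta$, the run converges almost surely from every starting point.*

*(b) Suppose that $\alpha<\kappa\zeta$, or that $\alpha>1-\kappa\zeta$, or that $\alpha=\zeta$ and $q<\sqrt\gamma$. If $\alpha\le\frac12$, then almost surely $\theta_t$ has no limit. If $\alpha>\frac12$, the probability of ever coming within distance one of a given point tends to zero as $\|\theta_1\|\to\infty$.*

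*In particular, let $q<\sqrt\gamma$ and let $f$ be convex with unique minimizer $\theta^*$. Then $\theta_t\to\theta^*$ almost surely from every starting point if and only if*
$$\zeta<\alpha\le1-\zeta. \tag{2}$$

Informally, normalization leaves a drift of size $a_tc_t^\kappa$ and a fluctuation of size $a_t$. The drift must have an infinite sum and must dominate $a_t^2$.

Theorem 2 covers Cauchy noise, under which plain SPSA has no limit for any $\alpha\le1$. Indeed, $a_t|\xi_t|/c_t>1$ then occurs infinitely often, by the Borel–Cantelli lemma.

**Convergence rate.** Set $j=2$ for AdamSPSA when the Hessian is Lipschitz near the minimizer, and $j=1$ otherwise.

**Theorem 3.** *In Theorem 2(a), let $\alpha<1-\kappa\zeta$. Let $f$ be convex, and strongly convex near its minimizer $\theta^*$. Then almost surely*
$$\|\theta_t-\theta^*\|\le t^{-\min\{(\alpha-\kappa\zeta)/2,\ j\zeta\}+o(1)}.$$

For $j=2$, $\zeta=\frac16$ and $\alpha\uparrow\frac56$, the exponent tends to $\frac13$. This is the minimax exponent for this smoothness under Gaussian noise [16]. AdamSPSA approaches it even when the noise has no mean.

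**Shot noise.** The noise of a projective measurement depends on the query point, so it is not additive. In the next theorem, all measurements use fresh independent randomness.

**Theorem 4.** *Assume (2).*

*(a) Let $f$ satisfy (A1), (A2) and $0<\inf f\le\sup f<1$. Let a measurement at $x$ be the mean of a fixed number $K\ge1$ of independent Bernoulli$(f(x))$ outcomes. Then both algorithms converge almost surely from every starting point.*

*(b) Let $p=1$ and $f(x)=\sqrt{1+x^2}$. For $|x|\le1$, let a measurement return $1$ with probability $\pi(x)=\frac12+\frac x4$, return $M$ with probability $(f(x)-\pi(x))/M$, and return $0$ otherwise. Its mean is $f(x)$. For all sufficiently large $M$, both algorithms have $\mathbb P(\theta_t\to0)=0$, whatever is measured outside $[-1,1]$.*

## Discussion

The region (2) describes the convergence of both algorithms exactly for the continuous noise laws in Theorem 2. It does not depend on the convex loss, on the momentum schedule within (1), or on the weight of the tails. Only a large atom at zero changes it.

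Theorem 4(b) applies to every schedule allowed in [3]. The last step of the argument there replaces the adaptive learning rate by a deterministic upper bound inside a signed sum of noise terms. That step is not valid, because the learning rate depends on those terms. Theorems 1 and 4(a) give two settings in which convergence nevertheless holds.

Some cases remain open. Theorem 2 does not decide the single line $\alpha=\kappa\zeta$ when $\sqrt\gamma\le q<1$ and $\alpha\le\frac12$. The necessity in Theorem 1(c) is proved only for AdamSPSA. For non-convex losses, we do not claim that the limiting value is a local minimum. All results are asymptotic in fixed dimension and use one perturbation per step.

## Methods

We freeze the parameter over the last $\log^2t$ steps and study the mean update, following the idea of the Adam vector field [6]. Reversing one coordinate of one perturbation shows that each coordinate of this mean has the sign of the corresponding partial derivative. The use of perturbation signs against arbitrary noise appears in [12]. The use of odd monotone maps under symmetric noise appears in [7, 13].

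The main new estimate, Lemma 2, bounds the mean update from both sides, uniformly in the size of the gradient and for an arbitrary noise sequence. We combine it with a block argument of Kushner–Clark type [17] and the standard use of a critical set with empty interior [18]. The example in Theorem 4(b) adapts the rare large gradients of [5]. Complete proofs are in the supplement.

## References

1. Spall, J. C. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Autom. Control* **37**, 332–341 (1992).
2. Ghadimi, S. & Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* **23**, 2341–2368 (2013).
3. Leng, Z., Mundada, P., Ghadimi, S. & Houck, A. Robust and efficient algorithms for high-dimensional black-box quantum optimization. arXiv:1910.03591 (2019).
4. Kingma, D. P. & Ba, J. Adam: a method for stochastic optimization. arXiv:1412.6980 (2014).
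5. Reddi, S. J., Kale, S. & Kumar, S. On the convergence of Adam and beyond. *ICLR* (2018).
6. Dereich, S. & Jentzen, A. Convergence rates for the Adam optimizer. arXiv:2407.21078 (2024).
7. Dereich, S., Do, T., Jentzen, A. & von Wurstemberger, P. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675 (2025).
8. Zhang, Y., Li, B., Chen, C., Luo, Z.-Q. & Sun, R. Adam converges without any modification on update rules. arXiv:2603.02092 (2026).
9. Chen, X. et al. ZO-AdaMM: zeroth-order adaptive momentum method for black-box optimization. arXiv:1910.06513 (2019).
10. Shu, Y., Zhang, Q., He, K. & Dai, Z. Refining adaptive zeroth-order optimization at ease. arXiv:2502.01014 (2025).
11. Dbouk, H., Gazagnadou, N., Reisser, M. & Louizos, C. On adaptivity in zeroth-order optimization. arXiv:2605.03869 (2026).
12. Granichin, O. N. Randomized algorithms for stochastic approximation under arbitrary disturbances. *Autom. Remote Control* **63**, 209–219 (2002).
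13. Jakovetic, D. et al. Nonlinear gradient mappings and stochastic optimization: a general framework with applications to heavy-tail noise. arXiv:2204.02593 (2022).
14. Kornilov, N. et al. Median clipping for zeroth-order non-smooth convex optimization and multi-armed bandit problem with heavy-tailed symmetric noise. arXiv:2402.02461 (2024).
15. Zhang, J., He, T., Sra, S. & Jadbabaie, A. Why gradient clipping accelerates training: a theoretical justification for adaptivity. *ICLR* (2020).
16. Polyak, B. T. & Tsybakov, A. B. Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.* **26**, 126–133 (1990).
17. Kushner, H. J. & Clark, D. S. *Stochastic Approximation Methods for Constrained and Unconstrained Systems* (Springer, 1978).
18. Benaïm, M. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68 (1999).

# Supplementary materials

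## 1 Notation and basic bounds

The positive constants $b$ and $C$ may change from line to line. They do not depend on time or on $\theta_1$. We write $X\asymp Y$ for $bY\le X\le CY$. We write $X\lesssim Y$ if $X\le Y\log^Ct$ for large $t$, with $n$ in place of $t$ for blocks. A quantity is *negligible* if it is $O(t^{-k})$ for every $k$. Once $n$ and $n'$ are specified, unmarked sums run over $n\le t<n'$.

We use the Paley–Zygmund inequality in the form $\mathbb P(X\ge\frac12\mathbb EX)\ge(\mathbb EX)^2/(4\mathbb EX^2)$ for $X\ge0$.

Let $G(x)=1+\|\nabla f(x)\|$. Condition (A1) implies
$$
\begin{gathered}
G(y)\le G(x)e^{L\|y-x\|},\qquad G(x)\le C(1+f(x)-\inf f),\\
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac L2G(x)\|y-x\|^2\quad\text{for }\|y-x\|\le1.
\end{gathered}\tag{S1}
$$
The first bound follows by subdividing the segment, and the third by integration. For the second, suppose $\|\nabla f(x)\|\ge1$. A step of length $h=\min\{1,1/(2L)\}$ against the gradient then lowers $f$ by at least $h\|\nabla f(x)\|/2$.

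Write $\hat m_t=\sum_{s\le t}w_{ts}\hat g_s$ and $\hat v_t=\sum_{s\le t}\rho_{ts}\hat g_s^2$. Then $\rho_{ts}\asymp\gamma^{t-s}$. By (1), we have $w_{tt}\ge b$ for large $t$, and $0\le w_{ts}\le C\varrho^{t-s}\sqrt{\rho_{ts}}$ for some $\varrho<1$. For a real sequence $z$, put
$$\|z\|_t=\Big(\sum_{s\le t}\rho_{ts}z_s^2\Big)^{1/2},\qquad A_t(z)=\frac{\sum_{s\le t}w_{ts}z_s}{\delta+\|z\|_t}.$$
Thus $U_t^i=A_t(\hat g^i)$. By Cauchy–Schwarz, the numerator has absolute value at most $B\|z\|_t$ for a constant $B$. Hence
$$|A_t(z)|\le B,\qquad |A_t(z)-A_t(z')|\le2B\min\Big\{1,\frac{\|z-z'\|_t}{\delta+\|z\|_t}\Big\}.\tag{S2}$$

In particular, $\|\theta_t-\theta_s\|\le C\sum_{k\le t-s}a_k$, and $\sum_{k\le n}a_k=o(n)$. Also, $D_s$ is an average of $\langle\nabla f,u_s\rangle$ over the segment joining the two query points. So (S1) gives
$$|D_s|\,\|u_s\|\le C\,G(\theta_t)\,\gamma^{-(t-s)/4}e^{C\|u_s\|}\qquad(s\le t).\tag{S3}$$

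Let $\ell_t=\lceil\log^2t\rceil$. Given a filtration $(\mathcal F_t)$, write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-\ell_t-1}]$.

**Lemma 1.** *Let $X_t$ be adapted and uniformly bounded. Almost surely, for all large $n$ and all $n<n'\le2n$,*
$$\Big|\sum a_t(X_t-\mathbb E_tX_t)\Big|\le\sqrt{Q(n,n')}\,\log^3n .$$

*Proof.* Split the sum into residue classes modulo $k=\ell_{2n}+1$. Within each class, the terms are martingale differences. Let $Q_l$ be the sum of $a_t^2$ over class $l$. By Azuma's inequality, the sum over that class exceeds $\sqrt{Q_l}\log n$ in absolute value with probability at most $2e^{-b\log^2n}$. These probabilities are summable over $l$, $n'$ and $n$. Apply Borel–Cantelli and $\sum_l\sqrt{Q_l}\le\sqrt{kQ(n,n')}$. ∎

## 2 Mean direction of the update

In this section and in Sections 3.1–3.2, we condition on the additive noise. Thus $(\xi_t)$ is a fixed sequence of polynomial growth, and constants may depend on it. Let $\mathcal F_t$ be generated by $u_1,\dots,u_t$, and put
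$$x_t=\theta_{t-\ell_t},\qquad g_t=\nabla f(x_t),\qquad G_t=G(x_t),\qquad r_t(G)=\frac G{G+N_t}.$$
The point $x_t$ is $\mathcal F_{t-\ell_t-1}$-measurable. For $G\ge1$ and large $t$, we have $t^{-C}\le r_t\le r_t(G)\le1$. Moreover, $G\asymp G'$ implies $r_t(G)\asymp r_t(G')$.

**Lemma 2.** *There are $\nu>0$ and random vectors $H_t$ such that, almost surely, for all large $t$ and $n$ and all $n<n'\le2n$,*
$$\langle g_t,H_t\rangle\ge b\,\frac{r_t(G_t)^3}{r_{t-1}(G_t)^2}\,\frac{\|g_t\|^2}{G_t},\tag{S4}$$
$$\|H_t\|\lesssim r_t(G_t)\big(\|g_t\|/G_t+t^{-\nu}\big),\tag{S5}$$
$$\Big\|\theta_{n'}-\theta_n+\sum a_tH_t\Big\|\lesssim\sqrt{Q(n,n')}+n^{-\nu}\sum a_tr_t(G_t).\tag{S6}$$

*Proof.* Fix a large $t$. Abbreviate $g=g_t$, $G=G_t$, $r=r_t(G)$ and $I=\{t-\ell_t,\dots,t\}$. Define the frozen estimates
$$z_s^i=\big(\langle g,u_s\rangle+\xi_s/c_s\big)u_s^i\quad(s\in I),\qquad z_s^i=0\quad(s\notin I).$$
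Set $\tilde U_t^i=A_t(z^i)$ and $H_t=\mathbb E_t\tilde U_t$. Under $\mathbb E_t$, the $z_s^i$ are independent over $s$, and direct calculation gives
$$\mathbb E_t(z_s^i)^2\asymp\|g\|^2+\xi_s^2/c_s^2,\qquad \mathbb E_t(z_s^i)^4\le C\big(\mathbb E_t(z_s^i)^2\big)^2\qquad(s\in I).\tag{S7}$$

*Step 1: small denominators.* We claim that, for $t^{-C}\le\varepsilon\le1$,
$$J(\varepsilon):=\mathbb E_t\min\Big\{1,\frac{\varepsilon G}{\delta+\|z^i\|_t}\Big\}\lesssim r\,\varepsilon^{\vartheta}.\tag{S8}$$
Here $\vartheta\in(0,1]$ is a constant, and one can take $\vartheta=1$ when $G\le2$.

Suppose first that $N_t>G\log^4t$. Times outside $I$ contribute negligibly to $N_t$. So some $s\in I$ satisfies $\gamma^{(t-s)/2}|\xi_s|/c_s\ge N_t/(2\log t)$. Except with negligible probability, $\|u_s\|\le\log t$. In that case $|\langle g,u_s\rangle|\le|\xi_s|/(2c_s)$, and therefore
$$\|z^i\|_t\ge bN_t|u_s^i|/\log t.$$
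For both perturbation laws, $\mathbb E\min\{1,h/|u_s^i|\}\le Ch\log(2+1/h)$. Hence $J(\varepsilon)\lesssim\varepsilon G/N_t\le2\varepsilon r$.

Suppose next that $N_t\le G\log^4t$, so that $1\lesssim r$. If $G\le2$, then $J(\varepsilon)\le2\varepsilon/\delta$. If $G>2$, then $\|g\|\ge G/2$. By (S7) and Paley–Zygmund, each $s\in I$ independently has $|z_s^i|\ge bG$ with probability at least $b$.

Let $k=\lfloor\log\varepsilon/\log\gamma\rfloor\le\ell_t$. Except with probability $(1-b)^{k+1}\le\varepsilon^{b'}$, where $b'>0$, this happens at one of the last $k+1$ times. Then $\|z^i\|_t\ge bG\gamma^{k/2}\ge bG\sqrt\varepsilon$. So $J(\varepsilon)\le C\sqrt\varepsilon+\varepsilon^{b'}$, which completes the proof of (S8).

*Step 2: proof of (S6).* Almost surely, for large $t$, all $s\le t$ satisfy $\|u_s\|\le\log t$. For $s\in I$, both query points then lie within distance $\lesssim a_t+c_t$ of $x_t$. By (A1),
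$$|D_s-\langle g,u_s\rangle|\lesssim G(a_t+c_t).$$
By (S3) and the growth bound on the noise, the times before $I$ contribute at most $Gt^C\gamma^{\ell_t/4}$ to $\|\hat g^i-z^i\|_t$. Thus
$$\|\hat g^i-z^i\|_t\le\varepsilon_tG,\qquad\varepsilon_t=(a_t+c_t)\log^Ct.$$
By (S2), eventually
$$\|U_t-\tilde U_t\|\le\Lambda_t:=2B\sum_{i=1}^p\min\Big\{1,\frac{\varepsilon_tG}{\delta+\|z^i\|_t}\Big\}.$$
By (S8), $\mathbb E_t\Lambda_t\lesssim rt^{-\nu}$ with $\nu=\vartheta\min\{\alpha,\zeta\}$. Applying Lemma 1 to $\Lambda_t$ and to the coordinates of $\tilde U_t$ gives (S6).

*Step 3: proof of (S5).* If $g$ is replaced by zero, $A_t(z^i)$ becomes odd in the perturbations and so has mean zero. Except with negligible probability, this replacement changes $z^i$ by at most $C\|g\|\log^2t$ in the norm $\|\cdot\|_t$. Apply (S2) and (S8) with $\varepsilon=\max\{\|g\|/G,t^{-\nu}\}$. Either $G\le2$ and $\vartheta=1$, or $\varepsilon\ge\frac12$. In both cases $|H_t^i|\lesssim r\varepsilon$.

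*Step 4: proof of (S4).* Fix $i$. Write $A_t(z^i)=\sum_{s\in I}\Phi_s(z_s^i)$, where
$$\Phi_s(y)=\frac{w_{ts}\,y}{\delta+\sqrt{\rho_{ts}y^2+R_s^2}},\qquad R_s^2=\sum_{k\in I\setminus\{s\}}\rho_{tk}(z_k^i)^2 .$$
The function $\Phi_s$ is odd and nondecreasing, and $|\Phi_s|\le C\varrho^{t-s}$. It is conditionally independent of the randomness of step $s$.

Let $Z_s^\pm$ be the frozen difference $c_s\langle g,u_s\rangle+\xi_s$ with $u_s^i$ replaced by $\pm|u_s^i|$. Put $y_s^\pm=|u_s^i|Z_s^\pm/c_s$. Averaging over the sign of $u_s^i$ gives
$$H_t^i=\frac12\sum_{s\in I}\mathbb E_t\big[\Phi_s(y_s^+)-\Phi_s(y_s^-)\big].\tag{S9}$$
Since $y_s^+-y_s^-=2g^i(u_s^i)^2$, every term has the sign of $g^i$. It therefore suffices to bound the term $s=t$ from below.

Put $R=R_t$ and $P=\sqrt{\rho_{tt}y^2+R^2}$. By Cauchy–Schwarz,
$$\Phi_t'(y)=w_{tt}\frac{\delta+R^2/P}{(\delta+P)^2}\ge w_{tt}\frac{(\delta+R)^2}{(\delta+P)^3}\ge b\,\frac{(\delta+R)^2}{(\delta+R+|y|)^3},\tag{S10}$$
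where $R^2/P$ is read as zero if $P=0$.

By (S7), $1+\mathbb E_tR^2\asymp(G+N_{t-1})^2$ and $\mathbb E_tR^4\le C(\mathbb E_tR^2)^2$. The Paley–Zygmund and Markov inequalities show that $\delta+R\asymp G+N_{t-1}$ with probability at least $b$.

Independently, with probability at least $b$, we have $|u_t^i|\ge1$ and $\|u_t\|\le2\sqrt p$. Then $|y_t^\pm|\le C(G+N_t)$. Since $N_{t-1}\le N_t/\sqrt\gamma$, we obtain
$$g^iH_t^i\ge b\,(g^i)^2\frac{(G+N_{t-1})^2}{(G+N_t)^3}=b\,\frac{(g^i)^2}G\,\frac{r_t(G)^3}{r_{t-1}(G)^2}.$$
Summing over $i$ proves (S4). ∎

## 3 Convergence for AdamSPSA and AdamRSGF

### 3.1 Descent over a block

Assume (A4). Decrease $\nu$ so that $\nu\le\min\{\alpha,\chi/2\}$, and fix $0<\mu<\nu/2$. For a starting time $n$, put $g=\nabla f(\theta_n)$, $G=G(\theta_n)$ and $\phi=\|g\|/G<1$.

Let $n'$ be the first time at which
$$\tau:=\sum_{t=n}^{n'-1}a_tr_t(G)\ge n^{-\mu},$$
or $2n$ if that is earlier. Call the block *full* if $\tau\ge n^{-\mu}$. For large $n$ we always have $\tau\le2n^{-\mu}$. So (A4) gives $Q(n,n')\le Cn^{-\chi}\le Cn^{-2\nu}$.

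**Lemma 3.** *Almost surely, for all large $n$,*
$$\max_{n\le t\le n'}\|\theta_t-\theta_n\|\lesssim n^{-\mu}\phi+n^{-\nu}.\tag{S11}$$
*If also $\phi\ge n^{2\mu-\nu}$, then*
$$f(\theta_{n'})\le f(\theta_n)-bG\phi^2\big(\tau-\tfrac12n^{-\mu}\big).\tag{S12}$$

*Proof.* Let $n''$ be the first time in $[n,n']$ with $\|\theta_t-\theta_n\|>\frac12$, or $n'$ if there is none. Let $d$ be the maximum of $\|\theta_t-\theta_n\|$ over $n-\ell_{2n}\le t\le n''$. Steps have size $O(a_n)$, so $d\le1$.

For $n\le t<n''$, we have $G_t\asymp G$ and $\|g_t-g\|\le LGd$. Hence (S5) and (S6) give $d\lesssim\tau(\phi+d)+n^{-\nu}$. Since $\tau\le2n^{-\mu}$, the term containing $d$ can be absorbed. Thus $d\lesssim n^{-\mu}\phi+n^{-\nu}$. This forces $n''=n'$ and proves (S11).

If $\phi\ge n^{2\mu-\nu}$, then $d\lesssim n^{-\mu}\phi$, so $\|g_t\|\ge\|g\|/2$. The inequality $x^3/y^2\ge3x-2y$ for $x,y>0$, together with the monotonicity of $a_t$, gives
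$$\sum a_t\frac{r_t(G)^3}{r_{t-1}(G)^2}\ge3\tau-2(\tau+a_n)=\tau-2a_n .$$
By (S4), therefore, $\sum a_t\langle g_t,H_t\rangle\ge bG\phi^2(\tau-2a_n)$.

This sum differs from $f(\theta_n)-f(\theta_{n'})$ by three errors:

- Replacing $g_t$ by $g$ costs $\lesssim Gd\tau\phi$, by (S5).
- Replacing $\sum a_tH_t$ by $\theta_n-\theta_{n'}$ costs $\lesssim G\phi n^{-\nu}$, by (S6).
- The Taylor remainder is at most $CGd^2$, by (S1).

Each is $\lesssim G\phi^2n^{-2\mu}$, and $a_n\le Cn^{-2\mu}$. This proves (S12). ∎

### 3.2 Proof of Theorem 1(a)

Divide time into consecutive blocks, with starting times $n_k$ and sums $\tau_k$. By (A3), $\sum_k\tau_k=\infty$.

Let $F=\log(1+f-\inf f)$ and $F_k=F(\theta_{n_k})$. By (S1), $Ge^{-F}\le C$, so $F$ is Lipschitz. By (S11), its oscillation over the $k$-th block tends to zero.

Put $e_k=0$ for full blocks and $e_k=Cn_k^{-\mu}$ for the others. A block that is not full doubles the time, so $\sum_ke_k<\infty$. Fix any $h>0$. By (S12) and the concavity of the logarithm, there is $b_h>0$ such that, for all large $k$,
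$$\|\nabla f(\theta_{n_k})\|\ge h\quad\Longrightarrow\quad F_{k+1}\le F_k-b_he^{-F_k}\tau_k+e_k.\tag{S13}$$

Suppose that $\liminf F_k<\limsup F_k$. The set $\mathcal C$ is closed and has empty interior. So there is a compact interval of positive length, strictly between these limits, that avoids the values of $F$ corresponding to $\mathcal C$. The gradient norm is bounded away from zero wherever $F$ lies in this interval.

During a late upward crossing of the interval, the first increment is $o(1)$. By (S13), the remaining increments total at most a tail of $\sum_ke_k$. Such crossings are therefore impossible, and $F_k$ has a limit in $[0,\infty]$.

If the limit were infinite, (A2) and (S13) would give $F_{k+1}\le F_k+e_k$ eventually, a contradiction. So $f(\theta_t)$ has a finite limit. If $\liminf_k\|\nabla f(\theta_{n_k})\|$ were positive, summing (S13) would give $F_k\to-\infty$. Hence this lower limit is zero, and the limit of $f(\theta_t)$ lies in $\mathcal C$. ∎

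### 3.3 Proofs of Theorems 1(b) and 2(a)

Put $V_t=\sum_{s\le t}\gamma^{t-s}\xi_s^2$, so that $c_tN_t\le\sqrt{V_t}$. For bounded noise this gives $r_t\ge bc_t$. Conditions (A3) and (A4) follow, with $\chi=\alpha-\zeta$.

Now suppose $\sup_t\mathbb E|\xi_t|^\eta<\infty$, where we may take $\eta\le1$. Polynomial growth follows from Borel–Cantelli. By subadditivity, $\sup_t\mathbb EV_t^{\eta/2}<\infty$, so the variables $V_t$ and $c_t/r_t$ are tight.

Let $\alpha+\zeta\le1$. If the event $\Omega'=\{\sum_ta_tr_t\le M\}$ had positive probability, tightness would give $\mathbb E[r_t\mathbf 1_{\Omega'}]\ge bc_t$. Then $M\ge b\sum_ta_tc_t=\infty$, which is false. So (A3) holds. For $\alpha>\frac12$, condition (A4) always holds with $\chi=2\alpha-1$. This proves Theorem 1(b).

For i.i.d. noise, define $\tilde N_t$ like $N_t$, but using only $t-\ell_t\le s\le t$. Let $\tilde r_t=1/(1+\tilde N_t)$. Almost surely, $r_t\ge\tilde r_t/2$ eventually. We claim that
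$$\mathbb E\tilde r_t\ge bc_t^\kappa.$$
For $\kappa=1$, this follows from the tightness of $V_t$. For $\kappa<1$, take $k=\lceil2\log c_t/\log\gamma\rceil$. The last $k$ noise values all vanish with probability $q^k\ge qc_t^\kappa$. On that event $\tilde N_t\le\sqrt{V_{t-k}}$, and $V_{t-k}$ is tight and independent of the event. This proves the claim.

Let $\chi=\alpha-\kappa\zeta>0$ and $Q=Q(n,n')$. Apply Lemma 1 to $\tilde r_t$ in the filtration of the noise. Almost surely, uniformly in $n<n'\le2n$,
$$2\sum a_tr_t\ge bn^\chi Q-\sqrt Q\log^3n\ge\tfrac b2n^\chi Q-o(1).$$
This is (A4). For $n'=2n$, we have $n^\chi Q\asymp n^{1-\alpha-\kappa\zeta}\ge1$, which gives (A3). Theorem 2(a) now follows from Theorem 1(a). ∎

### 3.4 Proof of Theorem 3

By Theorem 2(a), $\theta_t\to\theta^*$. When $x_t$ lies in a small fixed neighbourhood of $\theta^*$, we have $G_t\le2$, so (S8) holds with $\vartheta=1$. On this event, Step 2 of Lemma 2 allows $\varepsilon_t=(a_t+c_t^j)\log^Ct$. For $j=2$, this uses the $O(c_t^2)$ error of a central difference. Lemmas 2 and 3 therefore hold with $\nu=\min\{\chi/2,j\zeta\}$, where $\chi=\alpha-\kappa\zeta$.

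The bound $Q(n,n')\le Cn^{-\chi}$ gives $n'-n\le Cn^{\alpha+\kappa\zeta}=o(n)$. So all late blocks are full. Near $\theta^*$,
$$f(\theta_n)-f(\theta^*)\asymp\phi^2\asymp\|\theta_n-\theta^*\|^2.$$
Choose $\mu<\min\{\nu/2,\,1-\alpha-\kappa\zeta\}$, and put $X_k=n_k^{2\nu-4\mu}\big(f(\theta_{n_k})-f(\theta^*)\big)$. If $\phi\ge n_k^{2\mu-\nu}$, then (S12) gives
$$X_{k+1}\le X_k(1-bn_k^{-\mu})(1+Cn_k^{\alpha+\kappa\zeta-1})\le X_k$$
for large $k$. Otherwise, (S11) gives $X_{k+1}\le C$. Hence $X_k$ is bounded, and (S11) yields $\|\theta_t-\theta^*\|=O(t^{2\mu-\nu})$. Let $\mu$ tend to zero along a sequence. ∎

## 4 Failure of convergence

We compare the update with one driven by noise alone. With $C$ as in (S3), define
$$
\begin{gathered}
z_s^{0,i}=\xi_su_s^i/c_s,\qquad U_t^{0,i}=A_t(z^{0,i}),\qquad S_t=\sum_{s\le t}\gamma^{(t-s)/4}e^{C\|u_s\|},\\
W_t=\sum_{i=1}^p\min\Big\{1,\frac{S_t}{\delta+\|z^{0,i}\|_t}\Big\}.
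\end{gathered}
$$
None of these depends on $\theta_1$. Each moment of $S_t$ is bounded uniformly in $t$. By (S2) and (S3),
$$\|U_t-U_t^0\|\le C\,G(\theta_t)W_t.\tag{S14}$$

**Lemma 4.** *For i.i.d. noise, $\mathbb EW_t\le Cc_t^k$ whenever $0<k\le1$ and $q<\gamma^{k/2}$.*

*Proof.* Choose $k'>k$ and $q'$ with $q<q'<\gamma^{k'/2}$. Then choose $h>0$ with $\mathbb P(|\xi_1u_1^i|\le h)\le q'$. Let $T_t=c_t(\delta+\|z^{0,i}\|_t)$.

For $s\ge t/2$ we have $c_s\le Cc_t$. So, for a small $b$ and $l\le t/2$, the event $T_t<b\gamma^{l/2}$ forces $|\xi_su_s^i|\le h$ at each of the last $l$ times. Its probability is at most $(q')^l$. For $l>t/2$ and large $t$, the event is empty, because $T_t\ge\delta c_t$.

It follows that $\sup_t\mathbb ET_t^{-k'}<\infty$. The $i$-th term of $W_t$ is at most $c_t^kS_t^kT_t^{-k}$, and Hölder's inequality finishes the proof. ∎

### 4.1 Fast decay of the learning rate

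Suppose that $\alpha>\frac12$ and $\sum_ta_tW_t<\infty$ almost surely. This covers two cases.

- In Theorem 2(b) with $\alpha>\frac12$, each alternative implies $\alpha+\kappa\zeta>1$. Use Lemma 4 with $k$ just below $\kappa$, or use $W_t\le p$ if $\kappa=0$.
- In Theorem 1(c), $S_t\le C$ and $\|z^{0,i}\|_t\asymp N_t$. So $W_t\le Cr_t$, and the sum is finite when (A3) fails.

Dropping the times before $t-\ell_t$ changes $U_t^0$ negligibly. Given the noise, the truncated vector has mean zero under $\mathbb E_t$. Lemma 1 on dyadic intervals then shows that $\sum_ta_tU_t^0$ converges almost surely, because $\alpha>\frac12$.

Fix a point $\theta^*$, and let $\mathcal B$ be the ball of radius $3$ around it. By (S14), there is an almost surely finite time $T$, not depending on $\theta_1$, with two properties. From time $T$ on, every step has length less than $1$. Also, any stretch of the path after $T$ that stays in $\mathcal B$ has displacement less than $1$.

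If $\|\theta_1-\theta^*\|>3+B\sqrt p\sum_{t\le T}a_t$, the path is outside $\mathcal B$ through time $T$. Each later visit to $\mathcal B$ starts at distance more than $2$ from $\theta^*$, and so stays at distance more than $1$. The probability of this condition on $\theta_1$ tends to one as $\|\theta_1\|\to\infty$.

This proves Theorem 2(b) for $\alpha>\frac12$ and the necessity in Theorem 1(c). The sufficiency in Theorem 1(c) is part (a), since (A4) holds for $\alpha>\frac12$. ∎

### 4.2 Slow decay of the learning rate

Now let $\alpha\le\frac12$ in Theorem 2(b). Then either $\alpha<\kappa\zeta$, or $\alpha=\zeta$ and $q<\sqrt\gamma$. In both cases $q<1$, and Lemma 4 with $k=\alpha/\zeta$ gives $\mathbb EW_t\le Ca_t$.

Fix a small $h>0$. Since $\alpha\le\frac12$, we can choose $n'\le2n$ with $Q(n,n')\to h^2$. Put $X_n=\sum a_tU_t^{0,1}$.

Condition on the noise and on all $|u_s^1|$. Then $X_n=\sum_s\psi_s\operatorname{sign}(u_s^1)$ is a Rademacher sum, with coefficients
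$$\psi_s=\frac{\xi_s|u_s^1|}{c_s}\sum_{t=\max\{n,s\}}^{n'-1}\frac{a_tw_{ts}}{\delta+\|z^{0,1}\|_t}.$$
We have $|\psi_s|\le C\sum_{t=\max\{n,s\}}^{n'-1}a_t\varrho^{t-s}$. Young's convolution inequality gives $\sum_s\psi_s^2\le Ch^2$, and hence $\mathbb EX_n^4\le Ch^4$.

For $n\le s<n'$, keep only the term $t=s$. The variables $c_s(\delta+\|z^{0,1}\|_s)$ are tight, by the moment argument of Section 3.3. Also $\mathbb P(\xi_su_s^1\ne0)=1-q>0$. Hence $\mathbb E\psi_s^2\ge ba_s^2$, and $\mathbb EX_n^2\ge bh^2$. By Paley–Zygmund, $\mathbb P(|X_n|\ge bh)\ge b$ for large $n$, with $b$ independent of $h$.

On the other hand, $\mathbb E\sum a_tW_t\le Ch^2$. Given an integer $M\ge1$, take $h$ small. Markov's inequality and the reverse Fatou lemma show that, with positive probability,
$$\limsup_{n\to\infty}\Big(|X_n|-M\sum a_tW_t\Big)\ge bh/2.\tag{S15}$$
Changing finitely many pairs $(\xi_s,u_s)$ changes $U_t^0$ and $W_t$ by exponentially small amounts. By Kolmogorov's zero–one law, (S15) therefore has probability one.

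If $\theta_t$ had a limit, $G(\theta_t)$ would be bounded. For some integer $M$, (S14) would then give $\|\theta_{n'}-\theta_n\|\ge|X_n|-M\sum a_tW_t$, which contradicts (S15). This completes the proof of Theorem 2. ∎

### 4.3 Large momentum

Consider AdamSPSA with constant $\beta\in(\sqrt\gamma,1)$ and $\frac12<\alpha\le1$. Let $\xi_s=s^kc_s$ when $s$ is a power of two, and $\xi_s=0$ otherwise. Then $N_t\le C$ except for $O(\log s)$ steps after each spike, so (A3) and (A4) hold.

If $\theta_t$ had a limit, $D_t$ would be bounded. For a large spike time $s$, let $l$ be the least integer with $\gamma^{l/2}s^k\le1$. At $t=s+l$,
$$\hat v_t^1\le C,\qquad|\hat m_t^1|\ge b(\beta/\sqrt\gamma)^l-C.$$
If $k$ is large enough, the last expression exceeds $s^2$. The steps $a_tU_t$ are then unbounded, a contradiction. So Theorem 1(a) fails for such $\beta$ on every convex loss that satisfies (A1) and has a unique minimizer.

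## 5 Shot noise

### 5.1 Two outcomes

Generate each outcome at a query point $x$ as $\mathbf 1\{\omega\le f(x)\}$, where $\omega$ is a fresh uniform variable on $[0,1]$. Include these variables in $\mathcal F_t$. By (S1), $G$ is bounded.

Set $N_t=1/c_t$. Then $r_t(G_t)\asymp c_t$, and (A3) and (A4) follow from (2). Sections 3.1–3.2 use the measurements only through (S2) and Lemma 2. It therefore suffices to prove (S4)–(S6) in this setting.

For $s\in I$, define frozen measurements using the same uniform variables. Replace the thresholds $f(\theta_s\pm c_su_s)$ by $f(x_t)\pm c_s\langle g_t,u_s\rangle$, and replace $f(\theta_s)$ by $f(x_t)$. Let $z_s^i$ be the resulting gradient estimates, and define $\tilde U_t$ and $H_t$ as before.

*Proof of (S6).* Eventually, the true and frozen thresholds differ by at most $h_t=(a_t+c_t^2)\log^Ct$. Let $\mathcal E_t$ be the event that some uniform variable used in $I$ lies within $h_t$ of its frozen threshold. Its conditional probability is at most $C\ell_th_t$.

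Outside $\mathcal E_t$, the two sets of measurements agree on $I$, and earlier times contribute negligibly. Thus eventually
$$\|U_t-\tilde U_t\|\le\Lambda_t:=h_t+2B\sqrt p\,\mathbf 1_{\mathcal E_t}.$$
We have $\mathbb E_t\Lambda_t\lesssim c_tt^{-\nu}$ with $\nu=\min\{\alpha-\zeta,\zeta\}$. Lemma 1 gives (S6).

*Proof of (S5).* Identity (S9) still holds, with $Z_s^\pm$ the frozen measured differences for the two signs of $u_s^i$. These differ with probability at most $Cc_t|g_t^i|$. Since $|\Phi_s|\le C\varrho^{t-s}$, we get $|H_t^i|\le Cc_t|g_t^i|$.

*Proof of (S4).* Outcomes are nondecreasing in their thresholds, so $g_t^i(Z_s^+-Z_s^-)\ge0$. Again it suffices to bound the term $s=t$.

Because $f$ stays away from $0$ and $1$, we have $|z_{t-1}^i|\ge b/c_t$ with probability at least $b$. Also $\mathbb E_tR\le C/c_t$. So $R\asymp1/c_t$ with probability at least $b$.

Independently, the following event has probability at least $bc_t|g_t^i|$: we have $|u_t^i|\ge1$ and $\|u_t\|\le2\sqrt p$, and the first uniform variable of $Y_t^+$ lies between its thresholds for the two signs. On this event $|y_t^\pm|\le C/c_t$ and $|y_t^+-y_t^-|\ge1/(2Kc_t)$.

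When both events occur, (S10) gives $|\Phi_t(y_t^+)-\Phi_t(y_t^-)|\ge b$. Hence $g_t^iH_t^i\ge bc_t(g_t^i)^2$. This proves (S4) and Theorem 4(a). ∎

### 5.2 Three outcomes

Let $M\ge8$. On $[-1,1]$, generate a measurement as
$$\mathbf 1\{\omega\le\pi(x)\}+M\,\mathbf 1\{\omega>1-(f(x)-\pi(x))/M\}.$$
The two events are disjoint.

When $|x_t|\le\frac12$, define frozen measurements as in Section 5.1, by linearizing both thresholds at $x_t$. Otherwise set $\tilde U_t=\Lambda_t=0$. On the event $\theta_t\to0$, almost surely only finitely many queries fall outside $[-1,1]$. The proof of (S6) in Section 5.1 therefore applies on that event.

We now bound $H_t$ for $|x_t|\le\frac12$, with constants that do not depend on $M$. Reversing $u_s$ changes an indicator of the outcome $M$ with probability at most $Cc_t/M$. If no such indicator changes, then $Z_s^+\ge Z_s^-$, because $\pi$ is increasing. The negative contributions to (S9) therefore total at most $Cc_t/M$.

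For the positive contribution, repeat the proof of (S4) in Section 5.1 with $\pi'=\frac14$ in place of $g_t^i$. Given $u_s$, each frozen measurement has mean at most $C(1+c_s|u_s|)$. So $\mathbb E_tR\le C/c_t$ still holds. The outcomes $0$ and $1$ each have probability at least $b$, so $R\asymp1/c_t$ with probability at least $b$.

At time $t$, require in addition that the frozen $Y_t^-$ differs from $M$ for both signs. This costs at most a factor $\frac12$ in probability and keeps $|y_t^\pm|\le C/c_t$. The term $s=t$ thus has a positive contribution of at least $bc_t$. For large $M$,
$$H_t\ge(b-C/M)\,c_t\ge bc_t/2 .$$

Condition (2) implies $\zeta<\frac12$. So $\sqrt{Q(n,2n)}\asymp n^{1/2-\alpha}$ is smaller than $n^{1-\alpha-\zeta}$ by a power of $n$. On the event $\theta_t\to0$, (S6) therefore gives, almost surely for large $n$,
$$\theta_n-\theta_{2n}\ge b\,n^{1-\alpha-\zeta}\ge b .$$
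This is incompatible with $\theta_t\to0$. The event has probability zero, which proves Theorem 4(b). ∎
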